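# The Sign of a Sparse Polynomial at a Fixed Rational, in Time Subexponential in the Number of Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Mehta, Sohoni and Vishnoi reduced each pivot of their Simplex-like algorithm for Fisher markets to a problem of Cucker, Koiran and Smale: find the sign, at a rational $\alpha$, of an integer polynomial with $l$ terms and exponents written in binary. This is easy when $\alpha$ is an integer. Already for $\alpha=3/2$, the known time bound is exponential in $l$. We show that for every fixed rational $\alpha$ the sign can be found in time $2^{O(\sqrt{l\log l})}$ times a polynomial in the input length. For $\alpha=1+1/q$ with $q$ variable, the first factor is $(2q)^{O(\sqrt{l\log l})}$.

The result rests on an explicit bound on the cancellation in a sparse sum of powers of any algebraic number off the unit circle. Its proof is elementary and turns a numerical near-relation into a relation between power series. We deduce an exact algorithm, subexponential in the number of goods, for linear Fisher markets whose utilities are powers of a fixed rational with binary exponents. We also deduce that $\sum_i\beta^{\lfloor 2^{i^\eta}\rfloor}$ is transcendental for every $\eta>1/2$ and every algebraic $\beta$ with $0<|\beta|<1$. Whether the sign problem can be solved in polynomial time remains open.

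## 1 Introduction

### 1.1 An algebraic obstacle in equilibrium computation

Pivoting algorithms for market equilibria are simple and fast in practice, but hard to analyze. Garg, Mehta, Sohoni and Vishnoi [11] obtained one with polynomially many pivots. They round all utilities to powers of one number $\alpha$ and then apply scaling to the exponents. The powers are too long to write down, so the ratio test must be done symbolically. This led them to the following case of a question of Cucker, Koiran and Smale [7].

**Problem 1.1.** *The input consists of $\alpha=1+1/q$, signs $\sigma_i\in\{-1,1\}$ and exponents $n_1,\dots,n_l$, with the positive integers $q$ and $n_i$ in binary. Find the sign of $\sum_i\sigma_i\alpha^{n_i}$ in polynomial time.*

Two separate difficulties meet here. The base may be exponentially close to $1$, which causes trouble even for three terms. The number of terms may also be large, which causes trouble even for $q=2$. This paper is mainly about the second difficulty.

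### 1.2 The gap argument and its limits

The natural algorithm adds terms, starting with the largest power, until the rest can no longer change the sign. Suppose that the terms added so far span $t$ exponents and have a nonzero sum. For an integer base, that sum is at least as large as the last power used, so a short gap in the exponents settles the sign. This is the argument of [7].

For $\alpha=3/2$, the denominator only guarantees that the sum is at least $2^{-t}$ times the last power used. The gap must now be proportional to $t$. Each new term may therefore multiply the span by a constant, and the resulting bound on the precision is $2^{O(l)}$ bits. We know of no published bound that is subexponential in $l$.

Improving this bound is a Diophantine question. For example, any subexponential bound implies that $\sum_i(2/3)^{\lfloor 1.01^i\rfloor}$ is irrational. Corvaja and Zannier [6] obtained facts of this kind from the Subspace Theorem.

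### 1.3 Our contribution

We show that the growth allowed by the gap argument cannot be sustained. For a rational $\alpha=p/p'\notin\{0,1,-1\}$ in lowest terms, put
$$\kappa(\alpha)=\frac{\log\max(|p|,|p'|)}{\big|\log|\alpha|\big|}\ge1 .$$
In asymptotic bounds we take $l\ge2$.

**Theorem 1.1. (Main Theorem)** *The sign of an integer polynomial with $l$ terms at a rational $\alpha\notin\{0,1,-1\}$ can be computed deterministically in*
$$\mathrm{poly}(L)\cdot(2\kappa(\alpha))^{O(\sqrt{l\log l})}$$
*bit operations, where $L$ is the input length with all numbers in binary. The implied constants are absolute.*

Since $\kappa(1+1/q)\le(q+1)\log(q+1)$, every instance of Problem 1.1 is solved in time $\mathrm{poly}(L)(2q)^{O(\sqrt{l\log l})}$. The gap argument gives $\mathrm{poly}(L)(2q)^{O(l)}$.

The main idea is a change of base. Simultaneous approximation rewrites a stretch of terms as $T(\gamma)$, where $\gamma$ is a large power of the base and $T$ is a polynomial with small coefficients. The sum $\xi$ of the earlier terms need not have this form. However, it always satisfies an equation $P(\gamma,\xi)=0$ with small coefficients and bounded degree in $\xi$. If the stretch cancels $\xi$ to high precision, then $P(X,T(X))$ must vanish to high order *as a polynomial in $X$*. We can then differentiate, and this shows that $T$ has many terms.

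The argument works over any number field. It gives an exact algorithm for markets with succinctly written utilities (Theorem 3.1) and a transcendence theorem for series with subexponentially growing exponents (Theorem 2.4).

A separate argument addresses bases very close to $1$. For fixed $l$ and $\varepsilon$, Problem 1.1 is solvable in polynomial time whenever no two exponents differ by an amount in $(q^{1-\varepsilon},q^{1+\varepsilon})$ (Theorem A.1).

We do not solve Problem 1.1 in full. In particular, on ordinary integer utilities the algorithm of [11] uses exponentially large $q$ and exponent differences comparable to $q$. Our results do not make it polynomial there.

### 1.4 Organization of the paper

Section 2 gives the algorithm and the precise statements. Section 3 treats markets. Section 4 proves the results of Section 2, and Section 5 discusses related work. Appendix A deals with bases very close to $1$.

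## 2 Overview of the algorithm and results

### 2.1 Heights

Let $K\subset\mathbb C$ be a number field of degree $d$. For Theorem 1.1 it suffices to take $K=\mathbb Q$. Each place $v$ of $K$ has an absolute value $|\cdot|_v$ extending a standard one on $\mathbb Q$, and a weight $w_v=[K_v:\mathbb Q_v]/d$.

For a polynomial $T$ over $K$, let $\|T\|_v$ be the sum of the $v$-adic absolute values of its coefficients if $v$ is archimedean, and their maximum otherwise. We omit the subscript for the given embedding in $\mathbb C$. Put
$$h(T)=\sum_v w_v\log\max(1,\|T\|_v).$$
For a constant this is the usual Weil height. For a nonzero integer polynomial it is $\log\|T\|$.

We use the following standard consequences of the product formula and the triangle inequality [3, Chapter 1]. Every coefficient of $T$ has height at most $h(T)$, and
$$\|T\|\le e^{d\,h(T)},\qquad |x|\ge e^{-d\,h(x)}\quad(x\in K,\ x\neq0).\tag{2.1}$$
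Say that $P\in\mathbb C[X,Y]$ has *bidegree at most $(M,R)$* if $\deg_XP\le M$ and $\deg_YP\le R$. If such a $P$ is nonzero and has integer coefficients, then
$$h(P(x,y))\le\log\|P\|+Mh(x)+Rh(y),\qquad h\big(P(X,T(X))\big)\le\log\|P\|+Rh(T).\tag{2.2}$$

### 2.2 A bound on cancellation

Fix $\beta\in K$ with $0<|\beta|<1$, and let
$$f(X)=\sum_{i=1}^l c_iX^{n_i}\in K[X],\qquad 0=n_1<n_2<\dots<n_l .$$
Call $f$ *reduced* if none of the initial sums $\sum_{i\le j}c_i\beta^{n_i}$, $1\le j\le l$, is zero. Any polynomial that is nonzero at $\beta$ becomes reduced after we delete its longest vanishing initial sum and divide by a power of $X$.

The *depth* of a reduced $f$ is the real number $N$ with $|f(\beta)|=|\beta|^N$. We use three parameters:
$$\kappa=\frac{d\,h(\beta)}{\log(1/|\beta|)},\qquad R=\lceil128\,d\kappa\rceil,\qquad b=1+\frac{h(f)+1}{h(\beta)}.\tag{2.3}$$
By (2.1), $\kappa\geq 1$. The core result says that deep cancellation uses up many terms at every intermediate scale.

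**Theorem 2.1. (Window Bound)** *Let $f$ be reduced with depth $N$. Let $k\ge1$ be an integer and put $W=kR^4$. If $bR^{5k+10}\le u\le N$, then more than $k$ exponents of $f$ lie in $(u/W,\,u]$.*

Counting disjoint windows gives the next theorem.

**Theorem 2.2. (Separation Bound)** *If $f$ is reduced and has at most $l$ terms, then for every integer $k\ge1$ its depth is less than*
$$D_k=b\,R^{5k+10}(kR^4)^{l/k}.$$
*In particular, its depth is at most $bR^{O(\sqrt{l\log l})}$, with an absolute implied constant.*

### 2.3 The algorithm

Given an integer polynomial and a rational $\alpha\notin\{0,1,-1\}$, absorb the sign of $\alpha$ into the coefficients. If $|\alpha|>1$, reverse the polynomial. It remains to find the sign of $\sum_ic_i\beta^{n_i}$, where $\beta=\min(|\alpha|,1/|\alpha|)$, the $c_i$ are nonzero integers, and $n_1<\dots<n_l$. With $K=\mathbb Q$, the parameter $\kappa$ of (2.3) equals $\kappa(\alpha)$.

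**Algorithm 2.1. (Sign Algorithm)**

1. Set $s\leftarrow0$ and $C\leftarrow\sum_i|c_i|$.
2. For $i=1,\dots,l$:
   - If $s=0$, set $e\leftarrow n_i$.
   - For $t=1,\dots,n_i-e$: if $C\beta^t<|s|$, return the sign of $s$.
   - Set $s\leftarrow s+c_i\beta^{n_i-e}$.
3. Return the sign of $s$.

All arithmetic is exact. This is the natural algorithm of Section 1.2, and only its analysis is new.

### 2.4 Running time

The following theorem contains Theorem 1.1.

**Theorem 2.3. (Running Time)** *Algorithm 2.1 is correct and runs in time $\mathrm{poly}(L)(2\kappa)^{O(\sqrt{l\log l})}$. For fixed $\alpha$, its running time is also $2^{O((L\log L)^{1/3})}$.*

Thus, for fixed $\alpha$, the time is polynomial for up to $O(\log^2L/\log\log L)$ terms. The gap argument allows $O(\log L)$ terms.

### 2.5 Lacunary series

**Theorem 2.4. (Lacunary Series)** *Let $\beta$ be algebraic with $0<|\beta|<1$. Let $0\le n_1<n_2<\cdots$ be integers, and let $(c_i)$ be a bounded sequence of nonzero integers. Assume that either $n_{i+1}-n_i\to\infty$, or $\beta$ and all $c_i$ are positive. If*
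$$\limsup_{i\to\infty}\frac{\log n_i}{\sqrt{i\log i}}=\infty,$$
*then $\sum_ic_i\beta^{n_i}$ is transcendental.*

After finitely many terms are removed, this applies to $n_i=\lfloor2^{i^\eta}\rfloor$ for every $\eta>1/2$.

## 3 Markets with Succinct Utilities

Consider a linear Fisher market with $m$ buyers and $n\ge2$ goods in unit supply. Buyer $i$ has a positive integer amount of money $M_i$. Each utility $U_{ij}$ is either $0$ or $\alpha^{e_{ij}}$, where $\alpha>1$ is rational and the integer $e_{ij}$ is given in binary. This is the format on which the scaling algorithm of [11] works. We assume that every buyer values some good and every good is valued by some buyer. The equilibrium prices are then positive and unique [9].

In this format no algorithm can avoid the sign problem. Given an instance of Problem 1.1, let $A_+$ and $A_-$ be the sums of the powers with positive and negative sign. Take two buyers with money $1$ each. For each positive term, create a good that only the first buyer values, at that power of $\alpha$. Do the same for the negative terms and the second buyer. Add a good that only the first buyer values at $1$, and a good that both value at $1$. By [9], the first buyer's share $x\in[0,1]$ of the common good maximizes
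$$\log(1+A_++x)+\log(1+A_--x).$$
Hence $x>0$ exactly when $A_+<A_-$.

**Theorem 3.1. (Succinct Markets)** *An exact equilibrium of such a market, together with its support, can be computed in time $\mathrm{poly}(L)(2\kappa(\alpha))^{O(\sqrt{n\log n})}$. Each price and each payment is output as a quotient of two integer combinations of at most $n$ powers of $\alpha$.*

*Proof.* We reduce the problem to polynomially many sign tests with $n$ terms. Rescale each buyer's utilities by a power of $\alpha$ so that their maximum is $1$. Put $\bar M=\sum_iM_i$, and let $\lambda_i$ be the inverse bang-per-buck of buyer $i$ at equilibrium. Then $p_j=\max_iU_{ij}\lambda_i$. Prices are at most $\bar M$ and each buyer's utility $M_i/\lambda_i$ is at most $n$, so $\lambda\in[1/n,\bar M]^m$.

*Approximating $\lambda$.* The vector $\lambda$ minimizes the Eisenberg–Gale dual
$$\Phi(\mu)=\sum_j\max_iU_{ij}\mu_i-\sum_iM_i\log\mu_i,$$
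which is $\bar M^{-2}$-strongly convex on that box. Replace every exponent below $-t$ by $-t$. This changes $\Phi$ on the box by at most $n\bar M\alpha^{-t}$. The new minimizer $\lambda'$ also lies in the box, so
$$\|\lambda-\lambda'\|_2^2\le4n\bar M^3\alpha^{-t}.$$
Since $1/\log\alpha=O(\kappa)$, we can take $t=O(\kappa L)$ to obtain any accuracy $2^{-O(L)}$. The truncated market is solved in time $\mathrm{poly}(L,\kappa)$ by [8].

*Rounding $\lambda$.* Consider the $m+1$ grids $\sigma\alpha^{\mathbb Z}$, where $\sigma=1+(\alpha-1)r/(m+1)$ and $0\le r\le m$. Consecutive points of their union have ratio at least $1+(1-1/\alpha)/(m+1)$. Enclose each $\lambda_i$ in an interval whose endpoints have a smaller ratio. Each interval meets at most one grid, so some grid misses all of them. For that $\sigma$ we can compute exactly
$$z_i=\lfloor\log_\alpha(\lambda_i/\sigma)\rfloor,\qquad y_j=\lfloor\log_\alpha(p_j/\sigma)\rfloor=\max_{i:\,U_{ij}>0}(e_{ij}+z_i).$$
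This takes time $\mathrm{poly}(L,\kappa)$, because $|z_i|=O(\kappa L)$.

Every pair with $U_{ij}\lambda_i=p_j$ satisfies $e_{ij}+z_i=y_j$. Set $U_{ij}=0$ for all pairs that violate the latter equation. This preserves $p$ and $\lambda$, so every equilibrium of the new market is an equilibrium of the old one. After rescaling, every buyer values good $j$ at either $0$ or $\omega_j=\alpha^{y_j}$.

*Solving the rounded market.* We use Fujishige's decomposition algorithm [10]. Try the prices $\rho\omega_j$, where $\rho=\bar M/\sum_j\omega_j$. A maximum flow either clears the market or finds a set $I$ of buyers that maximizes $M(I)-\rho\,\omega(\Gamma(I))$, with a positive maximum. Here $\Gamma(I)$ is the set of goods valued by $I$.

In the second case, recurse on $(I,\Gamma(I))$ and on its complement. In the first submarket all ratios $p_j/\omega_j$ are at least $\rho$, since otherwise removing the buyers at the lowest ratio would improve $I$. In the second they are at most $\rho$, since otherwise adding the buyers at the highest ratio would improve $I$. So the two equilibria together form an equilibrium.

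There are $O(m)$ flow computations. In each, multiplying by the total weight of the submarket's goods makes all capacities integer combinations of $\omega_1,\dots,\omega_n$. The shortest augmenting path method uses polynomially many additions, subtractions and comparisons, so the coefficients keep polynomial length. Theorem 1.1 performs each comparison. ∎

## 4 Proofs

### 4.1 Three lemmas

The first lemma makes $\xi$ a value of an algebraic function of $\gamma$. The point is that the height of the equation is only a fraction $O(d/R)$ of the height of $\gamma$.

**Lemma 4.1. (Lifting)** *Let $\gamma,\xi\in K$ have absolute value at most $1$. Let $M\ge1$ and $R\ge18d$ be integers with $Rh(\xi)\le Mh(\gamma)$. Put $U=(M+1)(R+1)$ and $B=8d\,h(\gamma)/R$, and assume $B\ge\log U$. Then some nonzero $P\in\mathbb Z[X,Y]$ of bidegree at most $(M,R)$ satisfies $P(\gamma,\xi)=0$ and $\log\|P\|\le2B$.*

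*Proof.* More than $e^{UB}$ polynomials of this bidegree have integer coefficients in $[0,e^B]$. They and their differences have norm at most $Ue^B\le e^{2B}$. It suffices to show that two of them agree at $(\gamma,\xi)$.

Suppose not. Their values lie in the disc of radius $e^{2B}$. By (2.1) and (2.2), any two values are at distance at least
$$\delta=\exp\big(-2dB-2dMh(\gamma)\big).$$
Comparing areas, there are at most $(3e^{2B}/\delta)^2$ values. Since $B\geq\log U>3$, this gives
$$UB<2\log3+4B+4dB+4dMh(\gamma)\le9dB+\tfrac12MRB<UB,$$
a contradiction. ∎

The second lemma converts a small value into a high order of vanishing. We write $\operatorname{ord}$ for the order at $X=0$.

**Lemma 4.2. (Dominance)** *Let $\gamma\in K$ with $|\gamma|=e^{-\Lambda}$ and $\Lambda\ge2$. If $H\in K[X]$ is nonzero and $d\,h(H)\le\Lambda/4$, then $|H(\gamma)|\ge|\gamma|^{1+\operatorname{ord}H}$.*

*Proof.* By (2.1), the lowest nonzero coefficient has absolute value at least $e^{-\Lambda/4}$, and $\|H\|\le e^{\Lambda/4}$. Therefore
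$$|H(\gamma)|\ge|\gamma|^{\operatorname{ord}H}\big(e^{-\Lambda/4}-e^{-3\Lambda/4}\big)\ge|\gamma|^{\operatorname{ord}H}e^{-\Lambda}.\qquad∎$$

The third lemma says that a sparse polynomial can follow an algebraic function for a long time only if that function is itself a polynomial.

**Lemma 4.3. (Sparse Branches)** *Let $k,M,R,J$ be positive integers with $J>5kRM$. Let $P\in\mathbb C[X,Y]$ be nonzero of bidegree at most $(M,R)$, and let $T\in\mathbb C[X]$ have at most $k$ terms. If $X^{M+RJ}$ divides $P(X,T(X))$, then $T$ has no term of degree strictly between $M$ and $J$.*

*Proof.* We may assume $T\ne0$. The divisibility hypothesis forces $P$ to involve $Y$. Factor $P=a(X)\prod_j(Y-\varphi_j)$ over the field of Puiseux series. There are at most $R$ roots, and $\operatorname{ord}a\le M$. So some root $\varphi$ satisfies
$$\operatorname{ord}(\varphi-T)\ge J.$$
In particular $\operatorname{ord}\varphi\ge0$. Let $F$ be an irreducible factor of $P$ with $F(X,\varphi)=0$. Its bidegree is at most $(M,R)$. Since the characteristic is zero, $F_Y(X,\varphi)\ne0$.

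Let $\theta=X\,d/dX$. Let $\mu_1,\dots,\mu_r$ be the exponents of $T$, where $r\le k$, and put $\mathcal D_j=(\theta-\mu_j)\cdots(\theta-\mu_1)$. These operators do not lower orders, and $\mathcal D_rT=0$. Hence $\operatorname{ord}\mathcal D_r\varphi\ge J$. We claim that $\mathcal D_r\varphi=0$.

For $Q\in\mathbb C[X,Y]$ put $\partial Q=X(Q_XF_Y-Q_YF_X)$. Implicit differentiation gives $\theta\big(Q(X,\varphi)\big)=(\partial Q/F_Y)(X,\varphi)$. By induction,
$$\mathcal D_j\varphi=\frac{Q_j(X,\varphi)}{F_Y(X,\varphi)^{2j}},$$
where
$$Q_0=Y,\qquad Q_{j+1}=F_Y\,\partial Q_j-2jQ_j\,\partial F_Y-\mu_{j+1}F_Y^2Q_j .$$
The bidegree of $Q_j$ is at most $(2jM,\,2jR+1)$. Since $\operatorname{ord}F_Y(X,\varphi)\ge0$, we have $\operatorname{ord}Q_r(X,\varphi)\ge J$.

Suppose that $Q_r(X,\varphi)\ne0$. Then $F$ does not divide $Q_r$, so $\operatorname{Res}_Y(F,Q_r)$ is a nonzero polynomial in $X$. Its degree is at most
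$$R\cdot2kM+M(2kR+1)\le5kRM<J.$$
But the resultant lies in the ideal $(F,Q_r)$ of $\mathbb C[X,Y]$. Substituting $Y=\varphi$ shows that its order is at least $J$. This contradiction proves the claim.

Thus $\varphi$ is a linear combination of the $X^{\mu_j}$, and so is a polynomial. As $Y-\varphi$ divides $P$, we have $\deg\varphi\le M$. Since $T\equiv\varphi\pmod{X^J}$, the lemma follows. ∎

### 4.2 The Window Bound Theorem

For real $t\ge0$ put $S(t)=\sum_{n_i\le t}c_i\beta^{n_i}$. This number is nonzero because $f$ is reduced. Its height is at most $h(f)+th(\beta)\le(t+b)h(\beta)$. By (2.1),
$$|S(t)|\ge|\beta|^{\kappa(t+b)}\qquad(t\ge0).\tag{4.1}$$
Also $1+\|f\|\le e^{db\,h(\beta)}=|\beta|^{-\kappa b}$, so
$$|S(t)|\le|f(\beta)|+\|f\|\,|\beta|^t\le|\beta|^{t-\kappa b}\qquad(0\le t\le N).\tag{4.2}$$
Let $I=\{i:u/W<n_i\le u\}$. Assume, for a contradiction, that $|I|\le k$.

**Step 1: choosing the new base.** By Dirichlet's theorem on simultaneous approximation, there is an integer $a$ with $1\le a\le R^{2k}$ such that, for every $i\in I$, the number $aWn_i/u$ is within $R^{-2}$ of an integer $m_i$. Put
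$$A=aW,\qquad g=\lfloor u/A\rfloor,\qquad\gamma=\beta^g,\qquad G=h(\gamma)=g\,h(\beta),\qquad\Lambda=\log(1/|\gamma|).$$
Then $1\le m_i\le A$ and $dG=\kappa\Lambda$.

We have $3A^2R^2\le3k^2R^{4k+10}\le R^{5k+10}$. The hypothesis on $u$ therefore gives $u/A\ge3bAR^2$. Using $b\,h(\beta)\ge1$ and $\kappa\le R$, we obtain
$$g\ge2bAR^2,\qquad G\ge2AR^2,\qquad\Lambda\ge2AR.\tag{4.3}$$
For $i\in I$, the remainder $r_i=n_i-m_ig$ satisfies
$$|r_i|\le A+\frac{g+1}{R^2}\le\frac{2g}{R^2}.\tag{4.4}$$

**Step 2: writing the window as a polynomial.** Define
$$\xi=S(u/W),\qquad T(X)=-\sum_{i\in I}c_i\beta^{r_i}X^{m_i}.$$
The polynomial $T$ has at most $k$ terms. By (4.4), at every place
$$\|T\|_v\le\|f\|_v\max(|\beta|_v,|\beta|_v^{-1})^{2g/R^2}.$$
Since $\sum_vw_v\big|\log|\beta|_v\big|=2h(\beta)$, it follows that $h(T)\le h(f)+4G/R^2\le5G/R^2$. Hence
$$dR\,h(T)\le5\kappa\Lambda/R\le\Lambda/8.\tag{4.5}$$
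In particular $\|T\|\le e^{\Lambda/8}$. As $T(0)=0$, this gives $|T(\gamma)|\le1$.

We have $\xi-T(\gamma)=S(u)$, together with $u\ge Ag$ and $u/W\ge g\ge\kappa b$. So (4.2) yields
$$|\xi|\le1,\qquad|\xi-T(\gamma)|\le|\gamma|^{A-1}.\tag{4.6}$$
Finally, $u/W\le2ag$, so $h(\xi)\le(2ag+b)h(\beta)\le3aG$.

**Step 3: lifting $\xi$.** Put $M=3aR$, so that $Rh(\xi)\le MG$. In Lemma 4.1 we have $U\le8aR^2\le A$, while $B=8dG/R\ge A$ by (4.3). The lemma provides a nonzero $P\in\mathbb Z[X,Y]$ of bidegree at most $(M,R)$ with $P(\gamma,\xi)=0$ and
$$d\log\|P\|\le16d\kappa\Lambda/R\le\Lambda/8.\tag{4.7}$$

**Step 4: passing from numbers to polynomials.** Let $H(X)=P(X,T(X))$. By (2.2), (4.5) and (4.7), we have $d\,h(H)\le\Lambda/4$. The numbers $\gamma$, $\xi$ and $T(\gamma)$ lie in the closed unit disc, and $R\|P\|\le e^\Lambda$ by (4.3) and (4.7). So (4.6) gives
$$|H(\gamma)|=|P(\gamma,T(\gamma))-P(\gamma,\xi)|\le R\|P\|\,|\gamma|^{A-1}\le|\gamma|^{A-2}.$$
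By Lemma 4.2, $X^{A-3}$ divides $H$. This also holds if $H=0$.

Put $J=16kaR^2$. Then $J>5kRM$, and
$$M+RJ=3aR+16kaR^3\le akR^4-3=A-3.$$
By Lemma 4.3, $T$ has no term of degree strictly between $M$ and $J$. Write $T=T_0+T_1$, where $\deg T_0\le M$ and $X^J$ divides $T_1$.

**Step 5: an initial sum that is too small.** Let $t=(M+\tfrac12)g$, so that $u/W\le t\le u$. By (4.4), an index $i\in I$ has $n_i\le t$ exactly when $m_i\le M$. Hence
$$S(t)=\xi-T_0(\gamma)=\big(\xi-T(\gamma)\big)+T_1(\gamma),$$
and so
$$|S(t)|\le|\gamma|^{A-1}+e^{\Lambda/8}|\gamma|^J\le|\gamma|^{J-1}.$$
On the other hand $b\le g/2$, so (4.1) gives $|S(t)|\ge|\gamma|^{\kappa(M+1)}$. These two bounds are incompatible, because
$$\kappa(M+1)\le aR^2/32<J-1.$$
This proves Theorem 2.1. ∎

### 4.3 The Separation Bound Theorem

Suppose that $N\ge D_k$. Then Theorem 2.1 applies to $u=N/W^j$ for each $j=0,\dots,\lfloor l/k\rfloor$. These windows are disjoint. Together they contain more than $k(\lfloor l/k\rfloor+1)>l$ exponents, which is impossible.

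For the last assertion, take $k=\lceil\sqrt{l\log l}\,\rceil$. Then
$$\log(D_k/b)=\Big(5k+10+\frac{4l}{k}\Big)\log R+\frac lk\log k=O\big(\sqrt{l\log l}\,\log R\big).\qquad∎$$

### 4.4 The Running Time Theorem

At step $i$ of Algorithm 2.1, the terms already processed sum to $\beta^es$. For $t\le n_i-e$, the remaining terms have total absolute value at most $\beta^eC\beta^t$. So every returned sign is correct.

The origin $e$ is reset whenever $s$ vanishes. Hence every nonzero value of $s$ is the value at $\beta$ of a reduced polynomial with at most $l$ terms and norm at most $C$. Define $b$ by (2.3) with $h(f)=\log C$. Then $b=O(L)$ and $C<\beta^{-\kappa b}$.

Let $N$ be the largest depth that occurs during the run, or $1$ if that is larger. The inner loop never goes beyond $t=\lceil N+\kappa b\rceil$. So no higher power of $\beta$ is ever formed, and the running time is polynomial in $L$, $\kappa$ and $N$. Since $R\le(2\kappa)^8$, Theorem 2.2 gives the first bound.

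For the second bound, fix $\alpha$, and hence $R$. We may assume that $N$ is large and exceeds $b^4$. Take $k=\lfloor\log N/(60\log R)\rfloor$. Then $bR^{5k+10}\le\sqrt N$ and $W=O(\log N)$. Apply Theorem 2.1 to the reduced polynomial of depth $N$, with all $u=N/W^j\ge\sqrt N$. This gives $\Omega(\log N/\log\log N)$ disjoint windows, each containing $\Omega(\log N)$ exponents.

We claim that, for $j\ge2$, the corresponding input exponents have $\Omega(\log N)$ bits. If $|\alpha|<1$, they are at least $\sqrt N/W$. If $|\alpha|>1$, the order has been reversed. The window $j=0$ is nonempty and input exponents are nonnegative, so they are at least $N/W-N/W^2$.

Therefore $L=\Omega(\log^3N/\log\log N)$, which gives $\log N=O((L\log L)^{1/3})$. ∎

### 4.5 The Lacunary Series Theorem

Put $\zeta_j=\sum_{i>j}c_i\beta^{n_i}$. Under either assumption, $\zeta_j\ne0$ for all $j$ at least some $j_0\ge1$: either the first term dominates, or all terms are positive.

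Suppose that the series has an algebraic value, and let $K=\mathbb Q(\beta,\zeta_{j_0})$. For $j>j_0$ consider
$$f_j(X)=-\zeta_{j_0}+\sum_{j_0<i\le j}c_iX^{n_i}.$$
Its initial sums at $\beta$ are $-\zeta_{j_0},\dots,-\zeta_j$, so it is reduced. It has at most $j$ terms, height $O(\log j)$, and depth at least $n_j-O(1)$. The parameter $R$ does not depend on $j$. Theorem 2.2 now gives $\log n_j=O(\sqrt{j\log j})$, contrary to the hypothesis. ∎

## 5 Comparison with Related Work

Cucker, Koiran and Smale [7] decide signs at integers in polynomial time. Lenstra [15] decides in polynomial time whether a sparse polynomial vanishes at a given algebraic number. His argument may use any absolute value, whereas a sign depends on the real one. The sign problem is a special case of PosSLP and so lies in the counting hierarchy [1]. The root-finding algorithms of Sagraloff [18] and of Jindal and Sagraloff [12] are polynomial in the arithmetic model or in a prescribed precision. They do not give a polynomial bound on the precision needed to separate a root from a rational point. For trinomials, Koiran [14] proved a root separation bound, and Boniface, Deng and Rojas [4] solve the sign problem for most inputs. Theorem 1.1 is a worst-case result for any number of terms, but it gives nothing new for three terms.

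Corvaja and Zannier [6, Corollary 5] proved that lacunary series with $\liminf n_{i+1}/n_i>1$ take transcendental values at algebraic points. Nguyen [17] recently studied transcendence measures for such values. The results of [6] allow more general coefficients and $p$-adic places. Theorem 2.4 allows much denser exponents and does not use the Subspace Theorem. For reciprocals of integers, Pisot numbers and Salem numbers, with nonnegative coefficients, far stronger results are known; see [2, 13], and also [5] for digit changes in integer bases. Those results do not cover bases such as $3/2$.

The individual tools in Section 4 are classical. Lemma 4.1 is a case of Siegel's lemma. Approximating exponent vectors by Dirichlet's theorem is familiar from Schinzel's work on lacunary polynomials. Lemma 4.3 belongs to the family of differentiation arguments in function fields, of which Zannier [20] gives a much deeper example. To our knowledge, the new step is to lift the partial sum to an algebraic function of the new base, so that these tools apply to a numerical cancellation. The dimension count in Appendix A is a Runge-type argument, close in spirit to the algebraicity criterion of Xie [19].

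For markets with explicitly written utilities, polynomial algorithms are known [8], and Theorem 3.1 uses one as a subroutine. The theorem concerns only the succinct format, and its algorithm is not a pivoting algorithm.

## A Bases Very Close to One

Here $\alpha=1+1/q$ with $q$ in binary, and the number of terms is fixed.

**Lemma A.1.** *For every $l$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $q\ge C$, $\sigma_i\in\{-1,0,1\}$, and the integers $n_i$ lie in $[0,q^{1-\varepsilon}]$, then $\sum_{i=1}^l\sigma_i\alpha^{n_i}$ is zero or has absolute value at least $q^{-C}$.*

*Proof.* Let $\mathcal O$ be the ring of power series in $z=(z_0,\dots,z_l)$ that have rational coefficients and converge near $0$. It is a Noetherian local ring with maximal ideal $\mathfrak m=(z)$, and $\mathcal O/\mathfrak m^s=\mathbb Q[z]/(z)^s$ for every $s$ [16, §45]. Our sum is the value of
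$$F(z)=\sum_i\sigma_i\exp\big(z_i\log(1+z_0)/z_0\big)\in\mathcal O$$
at the point $(1,n_1,\dots,n_l)/q$.

Suppose that the lemma fails. Then for some fixed signs there are integers $q_j\to\infty$ and points $x_j\in q_j^{-1}\mathbb Z^{l+1}$ with
$$\|x_j\|_\infty\le q_j^{-\varepsilon},\qquad0<|F(x_j)|<q_j^{-j}.$$
Fix a nonprincipal ultrafilter on the indices $j$, and let "almost all" refer to it. The series that vanish at almost all $x_j$ form a prime ideal $\mathfrak p\subseteq\mathfrak m$. Put $\mathfrak a=\mathfrak p\cap\mathbb Q[z]$ and $\delta=\dim\mathbb Q[z]/\mathfrak a$.

The ring $\mathcal O/\mathfrak a\mathcal O$ has the same Hilbert–Samuel function as the localization of $\mathbb Q[z]/\mathfrak a$ at the origin. Hence $\dim\mathcal O/\mathfrak p\le\delta$. Since $F\in\mathfrak m\setminus\mathfrak p$, we get $\delta\ge1$ and
$$\dim_{\mathbb Q}\mathcal O/(\mathfrak p,F,\mathfrak m^s)=O(s^{\delta-1}).$$
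The polynomials of degree at most $e$ span a space of dimension at least $e^\delta/\delta!$ in $\mathbb Q[z]/\mathfrak a$. Take $e$ large and $s=\lceil(e+1)/\varepsilon\rceil$. Then some $P\in\mathbb Z[z]\setminus\mathfrak a$ of degree at most $e$ lies in $(\mathfrak p,F,\mathfrak m^s)$.

For almost all $j$ we have $P(x_j)\ne0$, and so $|P(x_j)|\ge q_j^{-e}$. But membership in the ideal gives, for almost all $j$,
$$|P(x_j)|=O(q_j^{-j}+q_j^{-\varepsilon s})=O(q_j^{-e-1}).$$
This is a contradiction. ∎

**Theorem A.1. (Outside the Critical Range)** *Fix $l$ and $\varepsilon\in(0,1)$. There is a polynomial-time algorithm for those instances of Problem 1.1 that have $l$ terms and no difference $|n_i-n_j|$ in $(q^{1-\varepsilon},q^{1+\varepsilon})$.*

*Proof.* For bounded $q$, use Theorem 1.1. For large $q$, the relation $|n_i-n_j|\le q^{1-\varepsilon}$ is an equivalence relation, and distinct classes are at distance at least $q^{1+\varepsilon}$.

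Divide the sum over each class by its smallest power of $\alpha$. By Lemma A.1, the quotient is zero or has absolute value at least $q^{-C}$. Repeated squaring with $O(\log q)$ bits of precision therefore determines its sign.

If all classes sum to zero, the answer is zero. Otherwise, take the highest class with a nonzero sum. In its normalization, all lower terms together have absolute value at most
$$l\alpha^{-q^{1+\varepsilon}}\le l\,2^{-q^\varepsilon}<q^{-C}.$$
So that class determines the sign. ∎

Unlike Theorem 2.2, this argument is ineffective: it gives no value for $C$.
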